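# The Nonparametric Maximum Likelihood Estimator for Mixture of Regression in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known Hellinger error bounds for the nonparametric maximum likelihood estimator (NPMLE) in the mixture of linear regression model grow exponentially with the number $p$ of covariates. We study the estimator when $p$ grows with the sample size $n$. Up to logarithmic factors, its squared Hellinger risk is at most $\sqrt{p/n}$ for every design, provided the response is sub-Gaussian. Under Gaussian design this rate is minimax when $p$ grows polynomially. For finite mixtures a different exponent appears. As soon as $p$ exceeds a constant multiple of $\log n$, the risk under Gaussian design is of exact order $(p/n)^{2/3}$, up to logarithmic factors, even when the data come from a single regression. The NPMLE thus avoids the curse of dimensionality but fails to adapt to the parametric rate $p/n$. We also determine how the risk depends on the intrinsic dimension of the mixing distribution.

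**Keywords:** adaptation, curse of dimensionality, Hellinger distance, minimax rate, mixture of regression, nonparametric maximum likelihood estimator (NPMLE), random coefficient regression.

## 1 Introduction

In the mixture of linear regression model each observation has its own coefficient vector. The data are
$$y_i=x_i^\top\beta^i+\sigma z_i,\qquad \beta^i\sim G^*,\quad z_i\sim N(0,1),\qquad i=1,\dots,n,$$
where all the $x_i,\beta^i,z_i$ are independent and $G^*$ is an unknown probability measure on $\mathbb R^p$. We take $\sigma$ to be known and rescale so that $\sigma=1$. With $\phi$ the standard normal density, put
$$\phi_\beta(x,y)=\phi(y-x^\top\beta),\qquad f^G=\int\phi_\beta\,dG(\beta),\qquad f^*=f^{G^*}.$$
An NPMLE over a set $K\subseteq\mathbb R^p$ is a maximizer $\hat G$ of the normalized log-likelihood ratio
$$D_n(G)=\frac1n\sum_{i=1}^n\log\frac{f^G(x_i,y_i)}{f^*(x_i,y_i)}$$
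among probability measures on $K$. Writing $\mu$ for the average of the laws of $x_1,\dots,x_n$, we use the loss
$$H^2(f,f')=\iint\big(\sqrt f-\sqrt{f'}\big)^2\,dy\,d\mu(x),\qquad H(G):=H(f^G,f^*).$$
This covers both fixed and random designs.

Estimators of this type go back to Kiefer and Wolfowitz (1956). For the present model, Jiang and Guntuboyina (2021) proved that $\hat G$ exists when $K$ is compact or $K=\mathbb R^p$. For a bounded design and a ball $K$ supporting $G^*$, they showed that $\mathbb EH^2(\hat G)=O(n^{-1}(\log n)^{p+1})$. In their simulations, which have $p=2$, the NPMLE is about as accurate as a finite mixture fitted with the correct number of components.

Their bound is uninformative once $p\ge\log n/\log\log n$, a very modest number of covariates for a regression. The same exponential dependence appears in the bounds for Gaussian location mixtures (Saha and Guntuboyina, 2020) and for mixtures of logistic regressions (Li, Zhang and Bing, 2026). We therefore ask two questions. How many covariates can the NPMLE tolerate? And does it remain free of cost to leave the number of components unspecified?

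The answer to the first question is that $p=o(n)$ suffices. Ignoring logarithms, the risk is at most $\sqrt{p/n}$ for every design and every $K$ supporting $G^*$ (Theorem 1). No estimator does better in the worst case when $p$ grows polynomially (Theorem 2).

The answer to the second question is no. Suppose that the design is Gaussian, that $G^*$ has a bounded number of atoms in a fixed ball, and that $C\log n\le p\le n/(\log n)^{10}$. Theorems 3 and 4 show that, up to logarithmic factors,
$$\mathbb EH^2(\hat G)\asymp(p/n)^{2/3}\qquad\text{and}\qquad \mathbb E\,nD_n(\hat G)\asymp n^{1/3}p^{2/3},$$
and that $\hat G$ has at least $(n/p)^{1/3}$ atoms on average. This holds at every such $G^*$, point masses included. Maximum likelihood with the correct number of components achieves $p/n$.

These conclusions differ sharply from what is known in fixed dimension. There, for Gaussian location mixtures on a compact set, the NPMLE attains the rate $1/n$ at finite mixtures (Zhang and Volgushev, 2026). On a cube its number of atoms is then bounded in probability (Han, Shen and Wu, 2026; see also Polyanskiy and Wu, 2020).

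The results closest to Theorem 1 are those of Li and Barron (1999) and Rakhlin, Panchenko and Mukherjee (2005). They obtain rates of order $\sqrt{p/n}$ for mixtures of a $p$-parameter family whose density ratios are bounded. For finite dictionaries, Dalalyan and Sebbar (2018) show under boundedness and compatibility conditions that maximum likelihood adapts to sparse mixtures. Density ratios are unbounded in our model. We show that this costs only logarithms in the worst case, but that observations of small density produce the exponent $2/3$ at finite mixtures. Maximum likelihood is known to miss the minimax rate over some large classes (Birgé and Massart, 1993). Here it is nearly minimax, and the failure occurs at the simplest members of the class.

The paper is organized as follows. Section 2 treats arbitrary mixing distributions, and Section 3 treats finite and low-dimensional ones. All proofs are in Section 4.

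## 2 Accuracy for Arbitrary Mixing Distributions

Throughout, $n\ge3$ and $B(R)=\{\beta:\|\beta\|\le R\}$. We write $P_n$ for the empirical measure of the pairs $(x_i,y_i)$, and $P=\mathbb EP_n$. The only assumption in our first result is that, for some $S\ge1$,
$$P\exp(y^2/S^2)\le2.\tag{1}$$
If $G^*$ is supported on $B(R)$ and $x_i\sim N(0,I_p)$, then (1) holds with $S=2\sqrt{1+R^2}$, whatever the value of $p$.

**Theorem 1** (Arbitrary design). *Assume (1), let $p\le n$, and put $L=\log(en/p)$. There is a universal constant $C$ such that every estimator $\hat G$ with $D_n(\hat G)\ge0$ satisfies*
$$\mathbb EH^2(\hat G)\le C\sqrt{Sp/n}\;L^{5/4}.\tag{2}$$
*If in addition $\hat G$ has at most $k$ atoms, then*
$$\mathbb EH^2(\hat G)\le C(k+S)\,pL^2/n.\tag{3}$$

Inequality (2) applies to the NPMLE over any $K$ supporting $G^*$, including $K=\mathbb R^p$. Inequality (3) is of a standard type and serves as a benchmark. It applies to the $k$-component maximum likelihood estimator when $G^*$ has at most $k$ atoms.

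For $1\le r\le p$, let $\mathcal P(r,R)$ be the set of probability measures supported on $V\cap B(R)$ for some linear subspace $V$ of dimension $r$.

**Theorem 2** (Minimax lower bound). *Let $x_i\sim N(0,I_p)$ and $L_r=\log(en/r)$. There are universal constants $c,C>0$ such that, whenever $CL_r\le r\le\min(p,n)$,*
$$\inf_{\hat f}\sup_{G^*\in\mathcal P(r,1)}\mathbb EH^2(\hat f,f^*)\ge c\sqrt{\frac rn}\,\exp\left(-\frac{CL_r}{\log(r/L_r)}\right).$$
*The infimum is over all conditional density estimators.*

Take $r=\min(p,n)$. The exponential factor is bounded below when $p\ge n^\gamma$ for a fixed $\gamma>0$, and it is $n^{-o(1)}$ when $p/\log n\to\infty$. In particular, under Gaussian design the NPMLE is uniformly consistent over mixing distributions on the unit ball if $p=o(n)$. Otherwise no estimator is.

## 3 Accuracy for Finite and Low-Dimensional Mixing Distributions

In this section $x_i\sim N(0,I_p)$, $p\le n$ and $R\ge1$, and constants depend only on $R$. Every measure with at most $r$ atoms in $B(R)$ belongs to $\mathcal P(r,R)$, with no condition on separation or weights. The estimator uses neither $r$ nor $V$. Define
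$$\rho_r=r^{1/3}\Big(\frac pn\Big)^{2/3},\qquad \epsilon_r=\min\left\{\sqrt{\frac rn},\ \frac{N_r}n\right\},\qquad N_r=\Big(A+\frac{A\log n}r\Big)^r,$$
where $A\ge1$ is the constant in Lemma 5 below, which depends only on $R$. The term $\epsilon_r$ accounts for estimation within $V$, and it is $n^{-1+o(1)}$ when $r=o(\log n)$. The term $\rho_r$ is the price that the NPMLE pays for the other directions.

**Theorem 3** (Upper bound). *If $G^*\in\mathcal P(r,R)$, every estimator with $D_n(\hat G)\ge0$ satisfies*
$$\mathbb EH^2(\hat G)+\mathbb ED_n(\hat G)\le C(\rho_r+\epsilon_r)(\log n)^{5/2}.$$

Both exponents in $\rho_r$ are sharp.

**Theorem 4** (Lower bounds for the NPMLE). *There are constants $c,C_1>0$ with the following property. Let $p\ge C_1\log n$ and $r\le p/2$. Let $\hat G$ be an NPMLE over a set $K\supseteq B(R+1)$, and let $\hat k$ be the cardinality of its support.*

*(a) For every $G^*\in\mathcal P(r,R)$,*
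$$\mathbb ED_n(\hat G)\ge\frac{c\,(p/n)^{2/3}}{\log n},\qquad \mathbb E\hat k\ge\frac{c\,(n/p)^{1/3}}{(\log n)^3}.$$
*If $\rho_1\ge C_1(p/n+\epsilon_r)(\log n)^3$, then also*
$$\mathbb EH^2(\hat G)\ge\frac{c\,(p/n)^{2/3}}{r(\log n)^{11}}.$$

*(b) Let $G^*$ be uniform on $e_1/4,\dots,e_r/4$, where the $e_j$ are coordinate vectors. If $r\le\sqrt{n/p}$ and $\rho_r\ge C_1(p/n+\epsilon_r)(\log n)^3$, then*
$$\mathbb EH^2(\hat G)\ge c\rho_r/(\log n)^{11}.$$

The extra condition in (a) holds for all large $n$ when $r=o(\log n)$ and $p\le n/(\log n)^{10}$.

Here is a heuristic for the exponent, with logarithms ignored. About $n\tau$ observations have true density below $\tau$. One hyperplane of bounded slope can pass through about $p$ of them, so $n\tau/p$ hyperplanes pass through them all. Giving each a weight of order $\tau$ raises $D_n$ by about $\tau$ and uses total weight $w=n\tau^2/p$. These hyperplanes point in nearly orthogonal directions. On the remaining data they therefore act like a small contamination by noise of larger variance, which lowers $D_n$ only by $w^2$. Setting $w^2=\tau$ gives $\tau=(p/n)^{2/3}$.

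Together, the four theorems determine the exponent of the risk outside the boundary regimes $p\asymp\log n$ and $r\asymp\log n$.

**Theorem 5.** *Fix $R$ and let $n\to\infty$ with $r\le p\le n/(\log n)^{10}$. Let $\hat G$ be an NPMLE over $K\supseteq B(R+1)$, and put $\mathcal R_n=\sup_{G^*\in\mathcal P(r,R)}\mathbb EH^2(\hat G)$.*

1. *If $p=o(\log n)$ and $K=B(R+1)$, then $\mathcal R_n\le n^{-1+o(1)}$.*
2. *If $p/\log n\to\infty$ and $r=o(\log n)$, then $\mathcal R_n=n^{o(1)}(p/n)^{2/3}$.*
3. *If $r/\log n\to\infty$, then*
$$\mathcal R_n=n^{o(1)}\left(\min\Big\{r^{1/3}(p/n)^{2/3},\ \sqrt{p/n}\Big\}+\sqrt{r/n}\right).$$

The powers of $\log n$ in Theorems 3 and 4 do not match, and we have not optimized them. The results of this section use the centered Gaussian design, so they do not cover a random intercept. We make no claim about the cost of computing $\hat G$ when $p$ is large.

## 4 Proofs

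The upper bounds rest on a likelihood inequality (Theorem 6) and on metric entropy bounds (Lemma 5). Both are stated and proved in Subsection 4.6, which does not depend on the other subsections. The term "$(m,\Delta)$-approximation" and the classes $\mathcal S_m$, $\mathcal S_m(V)$, $\mathcal M(V)$ are also defined there. The letters $c,C$ denote positive constants that may change from line to line.

### 4.1 Proof of Theorem 1

Let $p/n\le\tau\le1$. By Lemma 5(a), Theorem 6 applies with $\mathcal F_m=\mathcal S_m$ and $\kappa_m=CmpL$. Also $b=\log(4/\tau)\le CL$.

Given $G$, draw $\beta_1,\dots,\beta_m$ independently from $G$, with $m=\lceil1/\tau\rceil$. The function $F=m^{-1}\sum_j\phi_{\beta_j}$ has mean $f^G$. Since $\phi\le1$, its variance is at most $\tau f^G$. Thus $F$ is an $(m,0)$-approximation of $G$, and
$$\mathbb E\sup_G\Big\{D_n(G)+\tfrac1{16}H^2(G)\Big\}\le C\Big(S\tau\sqrt L+\frac{pL^2}{n\tau}\Big).\tag{4}$$
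Taking $\tau=(p/(Sn))^{1/2}L^{3/4}$ gives (2). If this value lies outside $[p/n,1]$, then (2) follows from $H^2\le2$.

If $G$ has $m$ atoms, the nonrandom choice $F=f^G$ is an $(m,0)$-approximation. With $\tau=p/n$ we obtain, simultaneously for all $m$ and all such $G$,
$$D_n(G)+\tfrac1{16}H^2(G)\le W+CmpL^2/n,\qquad \mathbb EW\le CSpL/n.\tag{5}$$
This gives (3). ∎

### 4.2 Proof of Theorem 2

We place a prior on $G^*$, using only the first $r$ coordinates. Let $k=\lceil400\sqrt{n/r}\rceil$, and let $\Theta=(\theta_1,\dots,\theta_k)$ consist of independent uniform points of $\{\pm r^{-1/2}\}^r$. Put $f_\Theta=k^{-1}\sum_l\phi_{\theta_l/4}$.

Set $\eta^2=4\log(2k)/r$. Since $\log(2k)\le CL_r$, taking the constant in the hypothesis large ensures that
$$\log(2k)\le r/64\qquad\text{and}\qquad\eta\le(L_r/r)^{1/4}<1.$$
Call $\Theta$ *regular* if $|\theta_l^\top\theta_{l'}|\le\eta$ for all $l\ne l'$. By Hoeffding's inequality this has probability at least $3/4$. Let $i=\lceil\log(4k)/\log(1/\eta)\rceil$ and $j=2i+1$. Then
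$$k\eta^i\le1/4,\qquad j\le3+CL_r/\log(r/L_r).\tag{6}$$

*Separation.* In $L^2(d\mu\,dy)$ we have $\langle\phi_\beta,\phi_{\beta'}\rangle=\{2\pi(2+\|\beta-\beta'\|^2)\}^{-1/2}$. Hence, for unit vectors $\theta,\theta'$,
$$\langle\phi_{\theta/4},\phi_{\theta'/4}\rangle=(17\pi/4)^{-1/2}\sum_{d\ge0}\binom{2d}d68^{-d}(\theta^\top\theta')^d.$$
Each summand is a positive semidefinite kernel. Also $\|f-f'\|_2^2\le2H^2(f,f')$ for densities bounded by $\phi(0)$. Keeping only the term $d=j$ and writing $T_\Theta=\sum_l\theta_l^{\otimes j}$, we get
$$H^2(f_\Theta,f_{\Theta'})\ge\frac{68^{-j}}{8k^2}\|T_\Theta-T_{\Theta'}\|^2.$$

Put $h^2=68^{-j}/(64k)$. Suppose that $\Theta,\Theta'$ are regular and $H(f_\Theta,f_{\Theta'})\le2h$. Then $\|T_\Theta-T_{\Theta'}\|^2\le k/2$. By (6), both tensors have squared norm at least $3k/4$, so $\langle T_\Theta,T_{\Theta'}\rangle\ge k/2$.

Again by (6), the Gram matrix of the tensors $(\theta'_{l'})^{\otimes i}$ has operator norm at most 2. Thus $\sum_{l'}(\theta^\top\theta'_{l'})^{2i}\le2$ for every unit vector $\theta$, and therefore
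$$\sum_l\max_{l'}|\theta_l^\top\theta'_{l'}|\ge\tfrac12\langle T_\Theta,T_{\Theta'}\rangle\ge k/4.$$
For fixed $\Theta'$, take a union bound over the $(2k)^k$ choices of maximizing indices and signs. By Hoeffding's inequality, the prior probability that the left side is at least $k/4$ is at most $(2k)^ke^{-kr/32}\le e^{-kr/64}$.

Fix an estimator $\hat f$, and let $E$ be the event that $\Theta$ is regular and $H(\hat f,f_\Theta)\le h$. By the triangle inequality and the preceding bound, $E$ has probability at most $e^{-kr/64}$ under the product of the marginal laws of $\Theta$ and the data.

*Information.* Let $\bar f=\mathbb E_\theta\phi_{\theta/4}$, and regard $x$ as a vector in $\mathbb R^r$. Jensen's inequality gives $\bar f\ge\phi(y)e^{-\|x\|^2/(32r)}$. Bound the Kullback–Leibler divergence by the $\chi^2$ divergence, and use $\int\phi(y-t)^2/\phi(y)\,dy=e^{t^2}$. The mutual information $I$ between $\Theta$ and the data then satisfies
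$$I\le n\,\mathbb E\chi^2(f_\Theta\|\bar f)\le\frac nk\,\mathbb E\exp\Big(\frac{(x^\top\theta)^2}{16}+\frac{\|x\|^2}{32r}\Big)\le\frac{2n}k.$$
Fano's inequality, in the form of data processing applied to the indicator of $E$, gives
$$\mathbb P(E)\le\frac{I+\log2}{kr/64}\le\frac14.$$
So $H(\hat f,f_\Theta)>h$ with probability at least $1/2$, and the Bayes risk is at least $h^2/2$. The theorem follows from (6). ∎

### 4.3 Proof of Theorem 3

Fix an $r$-dimensional subspace $V$ supporting $G^*$, and let $S=2\sqrt{1+R^2}$. Write $\beta=a+v$ with $a\in V$ and $v\perp V$, and let $x_V$ be the projection of $x$ on $V$. Define
$$u(G)=\int_{\|\beta\|\le S}\|v\|^2\,dG+G\{\|\beta\|>S\}.$$
We first show that a small Hellinger distance forces $u(G)$ to be small. We then show that measures with small $u(G)$ can be approximated using few atoms outside $V$.

**Lemma 1.** *For every probability measure $G$ on $\mathbb R^p$, $u(G)\le C\sqrt r\,H(G)$.*

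The test function in the proof acts as a dual certificate, as in Candès and Fernandez-Granda (2014). Similar Gaussian-weighted Hermite statistics appear in Cao, Qi and Wang (2026).

*Proof.* Write $\mathbb E_\beta$ and $\mathbb E_G$ for expectations over $(x,y)$ under $\phi_\beta$ and $f^G$. Let $w(y)=e^{-y^2/2}$. Gaussian integration by parts gives
$$\mathbb E_\beta[(\|x_V\|^2-r)w]=\|a\|^2\,\mathbb E_\beta w'',\qquad \mathbb E_\beta[yw']=(1+\|\beta\|^2)\,\mathbb E_\beta w'',$$
and $\mathbb E_\beta w''=-(2+\|\beta\|^2)^{-3/2}$. Therefore
$$\psi=(\|x_V\|^2-r)w-yw'+w''=(\|x_V\|^2-r+2y^2-1)e^{-y^2/2}$$
satisfies $\mathbb E_\beta\psi=\|v\|^2(2+\|\beta\|^2)^{-3/2}$. In particular $\mathbb E_{G^*}\psi=0$. Since $|\psi|\le|\|x_V\|^2-r|+2$, we have $\mathbb E_G\psi^2\le12r$ for every $G$. By Cauchy–Schwarz,
$$(2+S^2)^{-3/2}\int_{\|\beta\|\le S}\|v\|^2dG\le\mathbb E_G\psi-\mathbb E_{G^*}\psi\le\sqrt{48r}\,H(G).$$

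For the second term of $u(G)$ we may assume $H(G)<1$. Take $h\in(H(G),1)$ and $E=\{|y|>S\sqrt{\log(1/h)}\}$. Then $\mathbb P_{G^*}(E)\le h^2$, so $\mathbb P_G(E)\le(h+H(G))^2\le4h^2$. If $\|\beta\|>S$, then $\mathbb P_\beta(E)\ge ch$, because $\mathbb P(|N(0,1)|>t)\ge ce^{-t^2}$. Hence $G\{\|\beta\|>S\}\le Ch$. Now let $h\downarrow H(G)$. ∎

**Lemma 2.** *Let $T=4\sqrt{\log n}$ and $\Xi=\sup_{\|\theta\|=1}\sum_i(|x_i^\top\theta|-T)_+^2$. Then $\mathbb E\Xi^2\le Cp^2$.*

*Proof.* For $J\subseteq\{1,\dots,n\}$, let $X_J$ be the matrix with rows $x_i$, $i\in J$. Since $(|s|-T)_+^2\le(s^2-T^2)_+$, we have $\Xi\le\max_J(\|X_J\|_{\rm op}^2-T^2|J|)$. We use the bound
$$\mathbb P\big(\|X_J\|_{\rm op}>\sqrt p+\sqrt{|J|}+t\big)\le e^{-t^2/2}$$
(Davidson and Szarek, 2001, Theorem II.13). Taking $t^2=4|J|\log n+2s$ and summing over nonempty $J$ gives $\mathbb P(\Xi>3p+6s)\le e^{-s}$ for all $s\ge0$. ∎

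**Lemma 3.** *For each $\tau\in[\epsilon_r,1]$ there are random variables $W,W'\ge0$ such that*
$$D_n(G)+\tfrac1{16}H^2(G)\le W+W'u(G)/\tau\qquad\text{for all }G,$$
$$\mathbb EW\le C\big\{\tau\sqrt{\log n}+(p/n+\epsilon_r)(\log n)^2\big\},\qquad(\mathbb EW'^2)^{1/2}\le Cp(\log n)^3/n.$$

*Proof.* We construct an approximation of $G$ for use in Theorem 6. Let $[s]_t$ denote $s$ clipped to $[-t,t]$. Call $\beta$ *near* if $\|\beta\|\le S$ and $T\|v\|\le1$. For near $\beta$ put
$$d(\beta)=T\|v\|,\qquad\tilde\phi_\beta=\phi\big(y-x^\top a-[x^\top v]_{d(\beta)}\big),\qquad g_\beta=\tilde\phi_\beta-\phi_a.$$
For all other $\beta$ put $d(\beta)=1$ and $g_\beta=\tilde\phi_\beta=\phi_\beta$. Then $\int d^2\,dG\le T^2u(G)$.

Whenever $|t-t'|\le1$, we have $(1+t^2)\phi(t)^2\le C\phi(t')$. With the mean value theorem, this gives the pointwise bounds
$$g_\beta^2\le Cd(\beta)^2\tilde\phi_\beta\quad\text{for all }\beta,\qquad \phi_a^2\le C\tilde\phi_\beta\quad\text{for near }\beta.\tag{7}$$
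Restrict $G$ to the near points and let $\nu$ be its image under $\beta\mapsto a$. Set
$$\tilde f=\int\tilde\phi_\beta\,dG=f^\nu+\int g_\beta\,dG.$$

*The clipping error.* The function $\sqrt\phi$ is 1-Lipschitz. By the triangle inequality in $L^2(G)$,
$$\big(\sqrt{f^G}-\sqrt{\tilde f}\big)^2\le\Delta^2:=\int_{\rm near}(|x^\top v|-T\|v\|)_+^2\,dG.$$
By the definition of $\Xi$,
$$(P_n+P)\Delta^2\le u(G)(\Xi+\mathbb E\Xi)/n.\tag{8}$$

*Sampling outside $V$.* Let $U=T^2u(G)+\tau$, and let $\pi$ be the probability density with respect to $G$ that is proportional to $d^2+U$. Its normalizing constant is at most $2U$, so $1/\pi\le2$ and $d^2/\pi\le2U$. Draw $\beta_1,\dots,\beta_m$ independently from $\pi\,dG$ and put
$$F_1=\frac1m\sum_{j=1}^m\frac{g_{\beta_j}}{\pi(\beta_j)}\in\mathcal S_{2m}.$$
The mean of $F_1$ is $\int g_\beta\,dG$. By (7), its variance is at most $CU\tilde f/m$. This is at most $\tau\tilde f/2$ for some
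$$m\le C\big(1+u(G)\log n/\tau\big).\tag{9}$$

*The part inside $V$.* Suppose first that $\epsilon_r=\sqrt{r/n}$. Independently of $F_1$, draw $m_0=\lceil C/\tau\rceil$ points $a_j$ from $\nu/\nu(V)$, and put $F_0=\nu(V)m_0^{-1}\sum_j\phi_{a_j}$. If $\nu=0$, put $F_0=0$. By (7), the variance of $F_0$ is at most $\tau\tilde f/2$. So $F_0+F_1$ is an $(m,\Delta)$-approximation for the classes $\mathcal F_m=\mathcal S_{m_0}(V)+\mathcal S_{2m}$. Note that $m_0r\le Cn\epsilon_r$, because $\tau\ge\epsilon_r$.

Suppose instead that $\epsilon_r=N_r/n$. Let $I$ be the indicator of $\{\|x_V\|\le\sqrt r+2\sqrt{\log n}\}$. Use $F=I(f^\nu+F_1)$ and $\mathcal F_m=\mathcal M(V)+I\,\mathcal S_{2m}$. This replaces $\Delta^2$ by $\Delta^2+1-I$. The resulting extra term $C\tau^{-1}(P_n+P)(1-I)$ does not depend on $G$. By Gaussian concentration its mean is at most $Cn^{-2}/\tau\le C\tau$, since $\tau\ge\epsilon_r\ge1/n$. We absorb it into $W$.

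In both cases Lemma 5 allows $\kappa_m=C(mp+n\epsilon_r)\log n$, and $b\le C\log n$. Theorem 6, together with (8) and (9), gives the assertion with $W'=C\{p(\log n)^3+\Xi\}/n$. Lemma 2 bounds its second moment. ∎

*Proof of Theorem 3.* By Lemma 1, $W'u(G)/\tau\le H^2(G)/32+CrW'^2/\tau^2$. Since $r(p/n)^2=\rho_r^3$, Lemma 3 yields
$$\mathbb E\sup_G\Big\{D_n(G)+\tfrac1{32}H^2(G)\Big\}\le C\Big\{\tau\sqrt{\log n}+\Big(\frac pn+\epsilon_r\Big)(\log n)^2+\frac{\rho_r^3(\log n)^6}{\tau^2}\Big\}.$$
Take $\tau=(\rho_r+\epsilon_r)(\log n)^2$ and use $p/n\le\rho_r$. If this value exceeds 1, use (4) with $\tau=1$ instead, which bounds the left side by a constant. ∎

### 4.4 Proof of Theorem 4

We keep the notation $V,S,x_V$. The main step is to construct a mixing distribution with large likelihood. Lemmas 1 and 3 then show that measures very close to $G^*$ cannot do as well.

Let $Q$ be a probability measure on $V\cap B(R)$, and let $\zeta\sim N(0,1)$. Put
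$$g_\zeta(x,y)=f^Q(x,y-\zeta/4),\qquad g=\mathbb E_\zeta\, g_\zeta.$$

**Lemma 4.** *Let $1\le k\le\min(p,\sqrt{n/p})$ and $r\le p/2$, and suppose that*
$$P(g/f^*-1)^2\le C_0/k,\qquad\mathbb E_\zeta P(g_\zeta/f^*)^2\le C_0.\tag{10}$$
*If $p\ge C_1\log n$, then $\mathbb ED_n(\hat G)\ge c\rho_k/\log n$. Here $c$ and $C_1$ depend only on $R$ and $C_0$.*

*Proof.* We choose a small constant $c_1$ first, and then a large $C_1$. The latter forces $n$ to be large. Define
$$\alpha=\frac{c_1\rho_k}{\log n},\qquad\tau_0=50\alpha\sqrt{\log n},\qquad m=\big\lceil(kn/p)^{1/3}\big\rceil,\qquad w=40Sm\tau_0.$$
Using $k^2\le n/p$ and $m\le2(kn/p)^{1/3}$, we find
$$m\ge k,\qquad\frac{n\alpha}m\le\frac{c_1p}{\log n},\qquad w\le\frac12,\qquad\frac{w^2}k\le Cc_1\alpha,\qquad n^{-2}\le\alpha\le\tau_0\le\frac14.\tag{11}$$

*Step 1: a set of small density.* For fixed $x$, the function $y\mapsto\sqrt{2\log(1/f^*)}$ is 1-Lipschitz (cf. Jiang and Zhang, 2009). Indeed, $\partial_y\log f^*=-\mathbb E[z\mid x,y]$, and Jensen's inequality gives
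$$\exp\big(\mathbb E[z\mid x,y]^2/2\big)\le\mathbb E[e^{z^2/2}\mid x,y]\le1/f^*.$$
If $y_0$ is the largest solution of $f^*(x,y)=\tau_0$, it follows that $e^{-5/2}\tau_0\le f^*\le\tau_0$ on $[y_0,y_0+(\log n)^{-1/2}]$. If there is no solution, then $f^*\le\tau_0$ for all $y$. In either case $P(f^*\le\tau_0\mid x)\ge4\alpha$.

By Markov's inequality, $\int(x^\top a)^2dQ(a)\le2R^2$ with probability at least $1/2$. Also $P(|y|>S\sqrt{\log n})\le n^{-2}\le\alpha$. As $P$ is nonatomic, there is a set $E$, depending only on $(x_V,y)$, with $P(E)=\alpha$ and on which
$$f^*\le\tau_0,\qquad|y|\le S\sqrt{\log n},\qquad\int(x^\top a)^2dQ(a)\le2R^2.$$

On $E$, the density $f^Q(x,\cdot)$ has second moment at most $S^2/2$. It therefore gives mass at least $1/2$ to $[-S,S]$, and reaches the value $1/(4S)$ there. So for each observation in $E$ we can choose $t_i$, as a measurable function of $(x_{i,V},y_i)$, such that
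$$|t_i|\le2S\sqrt{\log n},\qquad f^Q(x_i,y_i-t_i)\ge1/(4S).\tag{12}$$

*Step 2: the competitor.* Let $q=p-r\ge p/2$ and $\xi_i=x_i-x_{i,V}$. The $\xi_i$ are independent standard Gaussian vectors in $V^\perp$. They are independent of the $\sigma$-field $\mathcal H$ generated by all the pairs $(x_{i,V},y_i)$.

Split $\{1,\dots,n\}$ into $m$ fixed groups, each of size at most $n/m+1$. Let $I_j$ be the set of indices in group $j$ whose observations lie in $E$. Say that group $j$ *succeeds* if $|I_j|\le q/2$ and the system
$$\xi_i^\top v=t_i\quad(i\in I_j),\qquad v\in V^\perp,$$
has a solution of norm less than $1/4$. In that case draw $v_j$ uniformly from the solutions of norm exactly $1/4$. Otherwise draw $v_j$ uniformly from the sphere of radius $1/4$ in $V^\perp$. The groups are disjoint and the construction is rotation equivariant. Hence, given $\mathcal H$, the $v_j$ are independent and uniform on that sphere.

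Let $Q_j$ be the translate of $Q$ by $v_j$, and put
$$G_1=(1-w)G^*+\frac wm\sum_{j=1}^mQ_j.$$
This measure is supported on $B(R+1)$, so $D_n(\hat G)\ge D_n(G_1)$. At the $i$th observation,
$$f^{G_1}=(1-w)f^*+wF_i,\qquad F_i=\frac1m\sum_jf^Q(x_i,y_i-\xi_i^\top v_j).$$

*Step 3: the gain on $E$.* Condition on $\mathcal H$ and suppose that $|I_j|\le q/2$. By the formula for the mean of an inverse Wishart matrix, the least-norm solution has expected squared norm $\sum_{i\in I_j}t_i^2/(q-|I_j|-1)$. By Markov's inequality and (12), group $j$ fails with conditional probability at most $C|I_j|\log n/p$. This bound is trivially true when $|I_j|>q/2$.

Given only that observation $i$ lies in $E$, its group therefore fails with probability at most
$$C\,\frac{\log n}p\Big(1+\frac{n\alpha}m\Big)\le\frac C{C_1}+Cc_1\le\frac13.$$
If the group succeeds, then $f^{G_1}/f^*\ge w/(4Sm\tau_0)=10>e^2$ at that observation. In all cases $f^{G_1}/f^*\ge1/2>e^{-1}$. The observations in $E$ thus contribute at least $\alpha(\frac23\cdot2-\frac13)=\alpha$ to $\mathbb ED_n(G_1)$.

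*Step 4: the loss outside $E$.* Condition on $\mathcal H$ and let observation $i$ lie outside $E$. Then $\xi_i$ is independent of all the $v_j$, so $\mathbb E[F_i\mid\mathcal H]=g(x_i,y_i)$.

Let $h_d$ be the coefficients of $\zeta\mapsto g_\zeta(x_i,y_i)$ in the orthonormal Hermite basis. The covariance of the summands $j\ne l$ of $F_i$ is $\sum_{d\ge1}h_d^2\,\mathbb E(16v_j^\top v_l)^d$. These moments vanish for odd $d$ and are at most $1/q$ for even $d$. Hence
$$\operatorname{Var}(F_i\mid\mathcal H)\le\Big(\frac1m+\frac1q\Big)\mathbb E_\zeta\, g_\zeta^2\le\frac3k\,\mathbb E_\zeta\, g_\zeta^2.$$
Apply the inequality $\log(1+s)\ge s-s^2$, valid for $s\ge-1/2$, with $s=w(F_i/f^*-1)$. By (10), the observations outside $E$ contribute at least
$$w\,P\big[1_{E^c}(g/f^*-1)\big]-4C_0w^2/k.$$
Since $P(g/f^*-1)=0$, Cauchy–Schwarz bounds the first term below by
$$-w\sqrt{\alpha C_0/k}\ge-\alpha/4-C_0w^2/k.$$

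Altogether $\mathbb ED_n(G_1)\ge3\alpha/4-5C_0w^2/k$. By (11), this is at least $\alpha/2$ when $c_1$ is small. ∎

*Proof of Theorem 4.* We first verify (10) with a universal $C_0$.

For (a), take $k=1$ and $Q=G^*$. Joint convexity of $(s,t)\mapsto s^2/t$ gives $\int f^*(x,y-t)^2/f^*(x,y)\,dy\le e^{t^2}$. Thus $\mathbb E_\zeta P(g_\zeta/f^*)^2\le\mathbb Ee^{\zeta^2/16}\le2$. The other inequality in (10) follows by Jensen's inequality.

For (b), take $k=r$ and let $Q$ be the point mass at the origin. For fixed $y$ and Gaussian $x$, the variable $f^*(x,y)$ is an average of $r$ independent copies of $Z_y=\phi(y-\zeta/4)$, whose mean is $g$. Hence
$$\mathbb E_x(f^*-g)^4\le Cr^{-2}\,\mathbb EZ_y^4,\qquad\mathbb E_x(f^*)^{-2}\le\mathbb EZ_y^{-2}.$$
Direct integration gives $\mathbb EZ_y^4\le Ce^{-8y^2/5}$ and $\mathbb EZ_y^{-2}\le Ce^{8y^2/7}$. So $J=\int(\mathbb EZ_y^4\,\mathbb EZ_y^{-2})^{1/2}dy$ is finite. By Cauchy–Schwarz, the two quantities in (10) are at most $CJ/r$ and $J$.

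In both cases Lemma 4 gives $\mathbb ED_n(\hat G)\ge c\rho_k/\log n$. Inequality (5) gives $\mathbb ED_n(\hat G)\le C\,\mathbb E\hat k\,p(\log n)^2/n$, and the bound on $\mathbb E\hat k$ follows.

Now assume $\rho_k\ge C_1(p/n+\epsilon_r)(\log n)^3$. Apply Lemma 3 with $\tau=c_2\rho_k(\log n)^{-3/2}$. If $c_2$ is small and $C_1$ is then taken large, we have $\tau\in[\epsilon_r,1]$ and $\mathbb EW\le c\rho_k/(2\log n)$. By Lemma 1 and Cauchy–Schwarz,
$$\frac{c\rho_k}{2\log n}\le\frac{\mathbb E[W'u(\hat G)]}\tau\le\frac{C\sqrt r\,p(\log n)^3}{n\tau}\big(\mathbb EH^2(\hat G)\big)^{1/2}.$$
Since $\rho_k^3=k(p/n)^2$, this rearranges to
$$\mathbb EH^2(\hat G)\ge c\,\frac kr\,\frac{\rho_k}{(\log n)^{11}}.$$
Taking $k=1$ and $k=r$ completes the proofs of (a) and (b). ∎

### 4.5 Proof of Theorem 5

If $r=o(\log n)$, then $\log N_r=o(\log n)$, and so $\epsilon_r=n^{-1+o(1)}$.

For part 1, apply Lemma 3 with $V=\mathbb R^p$ and $\tau=\epsilon_p$. Since $B(R+1)\subseteq B(S)$, we have $u(\hat G)=0$. Part 2 follows from Theorem 3 and Theorem 4(a).

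In part 3, the upper bound is the smaller of the bounds in Theorems 1 and 3. Theorem 2 gives $\mathcal R_n\ge n^{-o(1)}\sqrt{r/n}$. For the remaining term, let $k=\lfloor\min(r,p/2,\sqrt{n/p})\rfloor$, so that $\rho_k\ge c\min(\rho_r,\sqrt{p/n})$.

If $\rho_k\ge C_1(p/n+\epsilon_k)(\log n)^3$, then Theorem 4(b), with $k$ in place of $r$, gives $\mathcal R_n\ge n^{-o(1)}\rho_k$. Otherwise $\rho_k\le C\sqrt{r/n}\,(\log n)^3$, because $p(\log n)^3/n=o(\rho_k)$. The bound from Theorem 2 then suffices. ∎

### 4.6 A Likelihood Inequality: Theorem 6 and its proof

For a class $\mathcal F$ of functions of $(x,y)$, let $N(\eta,\mathcal F)$ be its largest $\eta$-covering number in the maximum norm over a set of $2n$ points. Centers are taken in $\mathcal F$. Allowing other centers changes the radius by a factor of at most two. All the classes we use are separable under pointwise convergence, so the suprema below are measurable.

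Fix $\tau\in(0,1]$ and classes $\mathcal F_1,\mathcal F_2,\dots$ of functions with values in $[-3,3]$. Let $\Delta\ge0$ be a function of $(x,y)$. An *$(m,\Delta)$-approximation* of $G$ is a random element $F$ of $\mathcal F_m$ such that, at every point,
$$\tilde f:=\mathbb E'F\ge0,\qquad\mathbb E'(F-\tilde f)^2\le\tau\tilde f,\qquad\big|\sqrt{f^G}-\sqrt{\tilde f}\big|\le\Delta.$$
Here $\mathbb E'$ refers to the auxiliary randomness in $F$, and $F$ may take negative values.

**Theorem 6.** *Assume (1). Let $b=\log(4/\tau)$ and $\kappa_m\ge\max\{m,\log N(\tau^2,\mathcal F_m)\}$. There is a random variable $W\ge0$ with $\mathbb EW\le C(S\tau\sqrt b+b/n)$ such that*
$$D_n(G)+\tfrac1{16}H^2(G)\le W+\frac{Cb\kappa_m}n+\frac C\tau(P_n+P)\Delta^2$$
*simultaneously for all $G,m,\Delta$ for which $G$ has an $(m,\Delta)$-approximation. The constant $C$ is universal.*

Approximation by sampling is due to Maurey (see Pisier, 1981), and Li and Barron (1999) developed sparse approximation for mixture likelihoods. Averaging with $f^*$ is standard (van de Geer, 2000). The symmetrization below is of the offset type used by Liang, Rakhlin and Sridharan (2015).

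*Proof.* Define
$$s=f^*+\tau,\qquad\gamma=\log(1+\tau/f^*)\ge\tau/s,\qquad\ell_F=\log\frac{F_++s}{f^*+s}.$$
For $F,F'$ with values in $[-3,3]$, we have $|\ell_F|\le b$ and $|\ell_F-\ell_{F'}|\le|F-F'|/\tau$.

*Step 1: a uniform deviation bound.* Let $\varepsilon=1/64$, $\lambda=\varepsilon/(8b)$ and $\omega(t)=\min(t^2,|t|)$. Put
$$W_0=\sup_m\sup_{F\in\mathcal F_m}\Big[(P_n-P)\ell_F-\varepsilon P\omega(\ell_F)-\frac{2\kappa_m}{\lambda n}\Big]_+.$$
We claim that $\mathbb EW_0\le3\tau+1/(\lambda n)$.

Take an independent copy of the sample, and let $l_i,l_i'$ be the values of $\ell_F$ at observation $i$ and at its copy. By Jensen's inequality, we may replace the first two terms in $W_0$ by $n^{-1}\sum_i\{l_i-l_i'-\varepsilon\omega(l_i')\}$. Swap each observation with its copy independently with probability $1/2$. The $i$th term becomes
$$X_i=-\tfrac\varepsilon2\{\omega(l_i)+\omega(l_i')\}\pm Y_i,\qquad Y_i=l_i-l_i'+\tfrac\varepsilon2\{\omega(l_i)-\omega(l_i')\}.$$
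The function $\omega$ is 2-Lipschitz, and $t^2\le b\,\omega(t)$ on $[-b,b]$. Hence $Y_i^2\le8b\{\omega(l_i)+\omega(l_i')\}$. Given both samples, $\cosh t\le e^{t^2/2}$ then yields $\mathbb Ee^{\lambda X_i}\le1$.

Replacing $F$ by a nearest member of a $\tau^2$-cover on the $2n$ points changes each $X_i$ by at most $3\tau$. Let $Z$ be the supremum of $\lambda\sum_iX_i-2\kappa_m$ over $m$ and the members of these covers. Then $\mathbb EZ_+\le\mathbb Ee^Z\le\sum_me^{-\kappa_m}\le1$, which proves the claim.

*Step 2: comparing $F$ with $f=f^G$.* Let $\xi=F_++s$ and $\tilde\xi=\tilde f+s$, so that $|\xi-\tilde\xi|\le|F-\tilde f|$. We use the elementary inequalities
$$\frac{\xi-\tilde\xi}{\tilde\xi}-\frac{(\xi-\tilde\xi)^2}{\xi\tilde\xi}\le\log\frac\xi{\tilde\xi}\le\frac{\xi-\tilde\xi}{\tilde\xi},\qquad\Big(\log\frac\xi{\tilde\xi}\Big)^2\le\frac{(\xi-\tilde\xi)^2}{\xi\tilde\xi}.$$
The variance condition gives $\mathbb E'[(\xi-\tilde\xi)^2/(\xi\tilde\xi)]\le\tau/s$. Moreover $0\le\mathbb E'(\xi-\tilde\xi)=\mathbb E'F_-\le\tau$. This is because $\tilde fF_-\le(F-\tilde f)^2$, and $F=0$ almost surely at points where $\tilde f=0$. Therefore
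$$|\mathbb E'\ell_F-\ell_{\tilde f}|\le\gamma,\qquad\mathbb E'(\ell_F-\ell_{\tilde f})^2\le\gamma.$$

The map $t\mapsto\log(t^2+s)$ is $s^{-1/2}$-Lipschitz. Hence $|\ell_f-\ell_{\tilde f}|\le\Delta/\sqrt s\le(\Delta^2/\tau+\gamma)/2$. Since $\ell_{f^*}=0$, the same Lipschitz bound gives $P\ell_f^2\le H^2(G)$. With $\chi=2\gamma+\Delta^2/\tau$, we conclude that
$$|\mathbb E'\ell_F-\ell_f|\le\chi,\qquad\mathbb E'P\ell_F^2\le2H^2(G)+4P\chi.$$
The definition of $W_0$ bounds $P_n\ell_F$ for every realization of $F$. Averaging over $F$ gives
$$P_n\ell_f\le P\ell_f+\tfrac1{32}H^2(G)+W_0+Cb\kappa_m/n+2(P_n+P)\chi.\tag{13}$$

*Step 3: returning to the likelihood.* Let $\bar f=(f+f^*)/2$ and $\bar\ell=\log(\bar f/f^*)$. Then $|\ell_f-\bar\ell|\le\gamma$ and $\log(f/f^*)\le2\bar\ell$. Since $|\sqrt f-\sqrt{f^*}|\le4|\sqrt{\bar f}-\sqrt{f^*}|$, we also have
$$P\bar\ell\le-H^2(\bar f,f^*)\le-H^2(G)/16.$$
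Substituting these bounds in (13) proves the stated inequality with $W=2W_0+C(P_n+P)\gamma$.

It remains to bound $P\gamma$. We have $f^*\gamma\le\min(\tau,\sqrt{\tau f^*})$. Use the first bound for $|y|\le S\sqrt b$ and the second elsewhere. By Cauchy–Schwarz and (1),
$$P\gamma\le2S\tau\sqrt b+\sqrt\tau\Big(2\int_{|y|>S\sqrt b}e^{-y^2/S^2}dy\Big)^{1/2}\le CS\tau\sqrt b.\qquad∎$$

We finish with the entropy bounds. Let $V$ be a subspace of dimension $r\le p\le n$, and define the following classes.

- $\mathcal D$ consists of the functions $\phi(y-x^\top a-[x^\top v]_t)$ with $a,v\in\mathbb R^p$ and $t\in[0,1]$, where $[\cdot]_t$ is clipping to $[-t,t]$.
- $\mathcal S_m$ consists of the sums $\sum_{j\le m}c_jd_j$ with $d_j\in\mathcal D$ and $\sum_j|c_j|\le4$.
- $\mathcal S_m(V)$ consists of the $f^\nu$ with $\nu$ a subprobability measure on $V$ having at most $m$ atoms.
- $\mathcal M(V)$ consists of the functions $f^\nu1\{\|x_V\|\le\sqrt r+2\sqrt{\log n}\}$ with $\nu$ a subprobability measure on $V\cap B(S)$.

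**Lemma 5.** *(a) For $0<\eta\le1$ and a universal $C$,*
$$\log N(\eta,\mathcal S_m)\le Cmp\log\frac{en}{p\eta},\qquad\log N(\eta,\mathcal S_m(V))\le Cmr\log\frac{en}\eta.$$
*(b) There is $A\ge1$, depending only on $S$, such that for $\eta\ge n^{-2}/2$,*
$$\log N(\eta,\mathcal M(V))\le C(A+A\log n/r)^r\log n.$$

Part (b) uses the polynomial approximation argument of Ghosal and van der Vaart (2001), with the dependence on dimension made explicit.

*Proof.* (a) Take a grid of spacing at most $\eta$ on $[-1-1/\eta,1+1/\eta]$, with at most $C/\eta^2$ points. Classify $(a,v,t)$ by the positions, relative to the grid, of $t$ and of the numbers $y_i-x_i^\top a$ and $x_i^\top v$ for $i\le2n$. Functions in the same class differ by at most $3\eta$ at each of the $2n$ points. Inside the grid this follows from Lipschitz continuity. When $y_i-x_i^\top a$ lies beyond the grid, both values are at most $\phi(1/\eta)\le\eta$.

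Any $M\ge p$ half-spaces of $\mathbb R^p$ produce at most $(eM/p)^p$ membership patterns. Applying this to $a$ and to $v$, with $M\le Cn/\eta^2$, gives $\log N(\eta,\mathcal D)\le Cp\log(en/(p\eta))$. To cover $\mathcal S_m$, cover each of its $m$ functions, and cover the coefficients in $\ell_1$ with $(C/\eta)^m$ points. The argument for $\mathcal S_m(V)$ is the same, with $a\in V$ and $v=0$.

(b) Put $B_0=\sqrt r+2\sqrt{\log n}$ and consider $\|x_V\|\le B_0$. If $|y|>SB_0+3\sqrt{\log n}$, then $f^\nu\le n^{-4}$. On the remaining region, $|y-x^\top a|\le M:=2SB_0+3\sqrt{\log n}$ for all $a\in V\cap B(S)$.

Let $J=\lceil4M^2\rceil$, which is at most a multiple of $r+\log n$ depending only on $S$. The first $J$ terms of the power series of $e^{-t^2/2}$ in $t^2$ approximate it on $[-M,M]$ within
$$\big(eM^2/(2J)\big)^J\le e^{-J}\le n^{-4}.$$
After integration against $\nu$, this approximation is linear in the moments of $\nu$ of degree at most $2J$. So $\mathcal M(V)$ lies within $n^{-4}\le\eta/4$ of the unit ball, in the supremum norm, of a linear space of dimension at most
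$$\binom{r+2J}r\le\big(e+2eJ/r\big)^r\le(A+A\log n/r)^r.$$
The volumetric bound for an $\eta/4$-cover of that ball completes the proof. ∎
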